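# Which quantum states can be equilibrium states? A classification of adiabatic accessibility relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum model of Lieb–Yngvason thermodynamics due to Weilenmann, Kraemer, Faist and Renner, an adiabatic process borrows ancillas with flat spectrum and returns each in its initial reduced state. We determine what becomes accessible when an arbitrary further set of ancilla states is admitted, in finite dimensions and up to an arbitrarily small error in the final state. The answer depends only on the closed group generated by the eigenvalue ratios of the ancillas. It is majorization, the order by von Neumann entropy, or a member of a new one-parameter family of orders, whose second laws are entropies with a piecewise linear logarithm. Copies of one non-flat qubit state $\chi$ bound the gap between the upper and lower non-equilibrium entropies by $-\ln(4\det\chi)$, and this is the optimal dimension-independent bound. We also find all classes of ancillas that coincide with the equilibrium states of the order they generate. Besides the flat states and the set of all states, there is exactly one for each algebraic number $b>1$ with no other positive conjugate.

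---

Lieb and Yngvason derive entropy from an order relation, adiabatic accessibility [1]. Equilibrium states receive a unique entropy, whereas other states in general receive only a lower and an upper one [2]. Weilenmann, Kraemer, Faist and Renner realised this scheme for quantum systems [3]. They took the equilibrium states to be the flat ones, whose non-zero eigenvalues are equal, and allowed a process to borrow ancillas in such states. The resulting order is majorization, and the two entropies are the min- and the max-entropy.

Equilibrium plays two roles in this construction. It specifies the available ancillas, and hence the order. The order in turn singles out the equilibrium states, as those whose two entropies agree. The flat states close this circle, but a spin at finite temperature is not flat. What happens if such ancillas are admitted, and which other classes of states close the circle?

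The case of unrestricted ancillas is understood. Müller and Pastena showed that auxiliary systems which may become correlated leave only the entropy and the rank as constraints [4]. Corresponding results hold for the free energy [5,6] and for a single unitary interaction, as conjectured by Boes *et al.* [7] and proved by Wilming [8]. These constructions tailor the ancilla to the transition, and the dimension of a single ancilla must in general diverge as the entropy difference vanishes [9].

Less is known about prescribed ancillas. Many copies of a fixed state are a universal catalyst if they need only be returned approximately [10]. Henao and Uzdin showed how small, exactly returned ancillas enable transitions that majorization forbids [11]. Ref. [12] finds that additional second laws survive in the setting of [4] when the catalyst is drawn from families such as the Gaussian or stabilizer states.

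In this Letter, we solve the problem for every set of ancilla states that contains the flat ones. Each ancilla is returned exactly, and the correlations it acquires are unrestricted. Between majorization and the von Neumann entropy we find precisely one further family of orders.

We first describe the processes and introduce the relevant entropy measures. We then classify the orders (Proposition 1), compute their non-equilibrium entropies (Proposition 2), and determine the self-consistent notions of equilibrium (Proposition 3). Finally, we extend the classification of orders to block diagonal states in contact with a heat bath (Proposition 4).

*Adiabatic Processes with a Given Class of Ancillas.*—All Hilbert spaces are finite-dimensional, and $H(\rho)=-\operatorname{tr}\rho\ln\rho$. Let $\mathcal A$ be any set of states that contains all flat states. An $\mathcal A$-process is a finite sequence of the following operations, at the end of which no ancilla remains attached:

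- attaching an uncorrelated ancilla in a state from $\mathcal A$;
- applying a unitary to the system and the attached ancillas;
- removing an ancilla whose reduced state equals its initial state.

For flat ancillas these are the processes of [3], where the unitaries are driven by a weight.

We write $\rho\to\sigma$ if an $\mathcal A$-process takes $\rho$ to $\sigma$. We write $\rho\prec\sigma$ if $\rho\to\sigma_n$ for some sequence $\sigma_n$ converging to $\sigma$. States of different dimension are compared after padding with zero eigenvalues. Following [3], $\rho\prec_{\rm M}\sigma$ means that $\rho$ majorizes $\sigma$.

Let $\pi_m$ be a flat state of rank $m$. The lower and upper entropies of [3], in natural units, are

$$
\tilde S_-(\rho)=\sup\Big\{\ln\frac mn:\ \pi_m\prec\rho\otimes\pi_n\Big\},\qquad
\tilde S_+(\rho)=\inf\Big\{\ln\frac mn:\ \rho\otimes\pi_n\prec\pi_m\Big\}. \tag{1}
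$$

The factor $\pi_n$ gives meaning to reference states of non-integer rank. We define the equilibrium states of the order by

$$
\Gamma(\mathcal A)=\{\rho:\ \tilde S_-(\rho)=\tilde S_+(\rho)\},
$$

and call $\mathcal A$ *self-consistent* if $\Gamma(\mathcal A)=\mathcal A$.

*Entropies with a Piecewise Linear Logarithm.*—Consider all ratios of two non-zero eigenvalues of a state in $\mathcal A$. Let $G_0$ be the multiplicative group they generate, and $G$ its closure in $(0,\infty)$. A closed subgroup of $(0,\infty)$ is either $\{1\}$, or $b^{\mathbb Z}$ for a unique $b>1$, or all of $(0,\infty)$. For example, thermal spins with level spacing $E$ give $b=e^{E/k_{\rm B}T}$.

For $b>1$, let $L$ be the function on $(0,\infty)$ that equals $\ln x$ at the integer powers of $b$ and is affine between consecutive powers. For a state with non-zero eigenvalues $p_i$, define

$$
\Phi_t(\rho)=\sum_i p_i\,L(t/p_i),\qquad t>0. \tag{2}
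$$

Since $\Phi_{bt}=\Phi_t+\ln b$, the parameter $t$ effectively runs over a circle. With the true logarithm in place of $L$, all these functions would reduce to $H$, up to constants.

*Main Results.*—Our first result classifies the orders. It is proved in Appendix B.

**Proposition 1.** *Let $\mathcal A$ contain all flat states.*

1. *If $G=\{1\}$, then $\rho\prec\sigma$ if and only if $\rho\prec_{\rm M}\sigma$.*
2. *If $G=b^{\mathbb Z}$, then $\rho\prec\sigma$ if and only if $\Phi_t(\rho)\le\Phi_t(\sigma)$ for all $t>0$. It suffices to let $t$ run over the non-zero eigenvalues of $\rho$.*
3. *If $G=(0,\infty)$, then $\rho\prec\sigma$ if and only if $H(\rho)\le H(\sigma)$.*

*In cases 2 and 3, suppose that the inequalities are strict and that $\operatorname{rank}\rho\le\operatorname{rank}\sigma$. Then $\rho\to\sigma$ exactly, by a process in which at most two non-flat ancillas are attached at any time.*

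Case 1 is the result of [3]. Case 3 shows that tailored ancillas are unnecessary: flat ancillas and copies of the qutrit state with spectrum $(\frac12,\frac13,\frac16)$ suffice for every system. No single qubit state has this property, although the two qubit states $(\frac23,\frac13)$ and $(\frac34,\frac14)$ have it together.

The mechanism is as follows. Majorization requires the surplus $\operatorname{tr}(\rho-t)_+-\operatorname{tr}(\sigma-t)_+$ to be non-negative at every scale $t$, where $x_+=\max\{x,0\}$. An ancilla with eigenvalue ratio $b$ can move surplus between the scales $t$ and $bt$ with arbitrarily small loss. Only the total surplus along each geometric progression then matters, and this is what $\Phi_t$ measures.

The entropies (1) are $H_{\min}$ and $H_{\max}$ in case 1, and both equal $H$ in case 3. In case 2 they are new quantities (Appendix C).

**Proposition 2.** *Let $G=b^{\mathbb Z}$, and let $t_0$ be the unique solution of $\Phi_{t_0}(\rho)=0$. Then*

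$$
\tilde S_-(\rho)=-\ln t_0,\qquad
\tilde S_+(\rho)=\max_j\ \ln\frac{L^{-1}(\Phi_{p_j}(\rho))}{p_j}. \tag{3}
$$

*For fixed $\rho$, these tend to $H_{\min}(\rho)$ and $H_{\max}(\rho)$ as $b\to\infty$. They satisfy $\tilde S_-\le H\le\tilde S_+$ and*

$$
\sup_\rho\big[\tilde S_+(\rho)-\tilde S_-(\rho)\big]=\ln\kappa,\qquad \kappa=\frac{(1+b)^2}{4b}, \tag{4}
$$

*where the supremum is over all states of all finite dimensions.*

The number $\kappa$ is the constant of Kantorovich's inequality. If $\mathcal A$ consists of the flat states and one non-flat qubit state $\chi$, then $\kappa=1/(4\det\chi)$.

The identification of $\tilde S_\pm$ with the one-shot entropies is therefore unstable. A qubit ancilla with spectrum $(0.5,0.5)$ leaves the gap unbounded. One with spectrum $(0.51,0.49)$ reduces it to less than $0.0005$ for every state of every system. Table I gives further examples.

| Non-flat ancilla | $G$ | Second laws | $\tilde S_-(\rho_*)$ | $\tilde S_+(\rho_*)$ | $\sup(\tilde S_+-\tilde S_-)$ |
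|---|---|---|---|---|---|
| none | $\{1\}$ | majorization | $\ln2$ | $\ln5$ | $\infty$ |
| $(\frac45,\frac15)$ | $4^{\mathbb Z}$ | $\Phi_t$ with $b=4$ | $\ln\frac{16}5$ | $\ln5$ | $\ln\frac{25}{16}$ |
| $(\frac23,\frac13)$ | $2^{\mathbb Z}$ | $\Phi_t$ with $b=2$ | $\ln4$ | $\ln4$ | $\ln\frac98$ |
| $(\frac12,\frac13,\frac16)$ | $(0,\infty)$ | $H$ | $\ln4$ | $\ln4$ | $0$ |

TABLE I. The effect of admitting one further ancilla state. The state $\rho_*$ has spectrum $(\frac12,\frac18,\frac18,\frac18,\frac18)$.

For $b=2$, the non-flat state $\rho_*$ has become an equilibrium state. Such states lead to new self-consistent theories, whose existence depends on the arithmetic of $b$. Define

$$
\Gamma_b=\{\rho:\ p_i\,e^{H(\rho)}\in b^{\mathbb Z}\text{ for every non-zero eigenvalue }p_i\}. \tag{5}
$$

**Proposition 3.** *If $G=b^{\mathbb Z}$, then $\Gamma(\mathcal A)=\Gamma_b$. The self-consistent classes containing the flat states are exactly:*

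- *the flat states;*
- *all states;*
- *the classes $\Gamma_b$, where $b>1$ is an algebraic number whose minimal polynomial has no other positive real root.*

*These classes are distinct. Each is closed under tensor products, and on each the associated order is the order by $H$.*

Thus every rational $b>1$ occurs, as does the golden ratio, whereas $e$ and $2+\sqrt3$ do not. On its support, a state in $\Gamma_b$ is a Gibbs state at inverse temperature $\ln b$ whose energy levels and mean energy are all integers.

We now add a heat bath. As in [3], we consider only states that are block diagonal in energy, for which thermal operations are described by thermo-majorization $\prec_{\rm T}$ [13]. Let $\mathcal A$ be a set of such states, each with its Hamiltonian, that contains all Gibbs states at the bath temperature. In the definition of a process, replace unitaries by transitions between block diagonal states allowed by $\prec_{\rm T}$.

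Write $p_i$ and $g_i$ for the eigenvalues of a state and of its Gibbs state in a common eigenbasis. Define $G$ as before, using the non-zero numbers $p_i/g_i$ of each ancilla in place of its eigenvalues.

**Proposition 4.** *For block diagonal states of a given system, $\rho\prec\sigma$ is equivalent to:*

1. *$\rho\prec_{\rm T}\sigma$, if $G=\{1\}$;*
2. *$\Phi^{\rm T}_t(\rho)\le\Phi^{\rm T}_t(\sigma)$ for all $t>0$, where $\Phi^{\rm T}_t(\rho)=\sum_{p_i>0}p_iL(tg_i/p_i)$, if $G=b^{\mathbb Z}$;*
3. *$F(\rho)\ge F(\sigma)$ for the non-equilibrium free energy $F=\langle E\rangle-k_{\rm B}TH$, if $G=(0,\infty)$.*

*Discussion.*—The two conclusions of [3] differ in their robustness. The equilibrium entropy is the von Neumann entropy for every choice of $\mathcal A$. The min- and max-entropy are tied to exactly flat ancillas. Once a single non-flat state is admitted, both non-equilibrium entropies lie within a constant of $H$.

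The three cases parallel the types $\mathrm{II}_1$, $\mathrm{III}_{1/b}$ and $\mathrm{III}_1$ of infinite tensor products of a fixed mixed state [14]. These types also govern the embezzlement of entanglement [15]. Our proofs use no operator algebras, and no ancilla is allowed any error.

Some questions remain open. We have not bounded the number of ancillas used or the dimension of the flat ones. The ancillas are returned individually and may end up correlated with each other, and we do not treat the stricter requirement that their joint state be restored. Nor do we settle exact convertibility when some inequalities in case 2 are tight, or treat coherence between energy levels in Proposition 4.

## Appendix A: The piecewise linear logarithm

The function $L$ is a concave increasing bijection from $(0,\infty)$ to $\mathbb R$. It satisfies $L(bx)=L(x)+\ln b$ and $\ln(x/b)\le L(x)\le\ln x$.

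**Lemma 5.** *For all $x,y>0$, we have $L(xy)\ge L(x)+L(y)$ and $L(\kappa x)\ge-L(1/x)$.*

*Proof.* On $[b^k,b^{k+1}]$, the function $x\mapsto L(xy)-L(x)$ is concave and equals $L(y)$ at both endpoints. This proves the first inequality.

For $u=(k+q)\ln b$ with $k\in\mathbb Z$ and $0\le q\le1$,

$$
L^{-1}(u)\,L^{-1}(-u)=(1-q+qb)(1-q+q/b)=1+q(1-q)\frac{(b-1)^2}{b}\le\kappa, \tag{A1}
$$

with equality at $q=\frac12$. The choice $u=-L(1/x)$ gives $L^{-1}(u)\le\kappa x$, which is the second inequality. ∎

**Lemma 6.** *The function $\Phi_t(\rho)$ is jointly continuous, and it is concave and unitarily invariant in $\rho$. The minimum of $\Phi_t(\sigma)-\Phi_t(\rho)$ over $t$ is attained at a non-zero eigenvalue of $\rho$. For full-rank states on the same space,*

$$
\Phi_t(\sigma)-\Phi_t(\rho)=\ln b\,\sum_{k\in\mathbb Z}\big[\operatorname{tr}(\rho-tb^k)_+-\operatorname{tr}(\sigma-tb^k)_+\big], \tag{A2}
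$$

*where only finitely many terms are non-zero.*

*Proof.* We have $\Phi_t(\rho)=\operatorname{tr}f_t(\rho)$ with $f_t(p)=pL(t/p)$ and $f_t(0)=0$, and $f_t(p)$ is jointly continuous. On $[tb^{-k-1},tb^{-k}]$, the function $f_t$ is affine with slope $(k-\frac1{b-1})\ln b$. Its slope therefore drops by $\ln b$ at each point of $tb^{\mathbb Z}$. Hence $f_t$ is concave, and so is $\Phi_t$.

On a compact interval in $(0,\infty)$ containing both spectra, $f_t(p)$ is an affine function minus $\ln b\sum(p-tb^k)_+$. Here the sum runs over the points $tb^k$ in that interval. The affine part cancels in the difference, and points outside the interval contribute zero to (A2). This proves (A2).

Finally, between consecutive points of the discrete set $\{p_ib^k\}$, the function $\Phi_t(\rho)$ is affine in $t$, while $\Phi_t(\sigma)$ is concave in $t$. Their difference is thus minimal at an endpoint. It is also invariant under $t\mapsto bt$, so its minimum is attained at some $p_i$. ∎

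We shall also use two immediate consequences of (2):

$$
H(\rho)+\ln(t/b)\le\Phi_t(\rho)\le H(\rho)+\ln t, \tag{A3}
$$

$$
\Phi_t\Big(\sum_jc_j\,\omega_j\otimes|j\rangle\langle j|\Big)=\sum_jc_j\,\Phi_{t/c_j}(\omega_j), \tag{A4}
$$

where the $\omega_j$ are states and the $c_j>0$ sum to one.

## Appendix B: Proof of Proposition 1

We use two known facts. First, $\rho\prec_{\rm M}\sigma$ if and only if $\operatorname{tr}(\rho-t)_+\ge\operatorname{tr}(\sigma-t)_+$ for all $t>0$ [16]. Second, in that case $\rho\to\sigma$ by means of one maximally mixed ancilla [3, Appendix C].

### 1. Necessity

Let $G=b^{\mathbb Z}$. Suppose that a state $\omega_{RA}$ has marginal $\chi\in\mathcal A$ on $A$. Let $c_j$ be the non-zero eigenvalues of $\chi$, and let $z$ be one of them.

Dephasing $A$ in an eigenbasis of $\chi$ is a mixture of unitaries. It produces a state $\sum_jc_j\omega_j\otimes|j\rangle\langle j|$ with $\sum_jc_j\omega_j=\omega_R$. Since $z/c_j\in b^{\mathbb Z}$, concavity and (A4) give

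$$
\Phi_{tz}(\omega_{RA})\le\sum_jc_j\big[\Phi_t(\omega_j)+\ln(z/c_j)\big]\le\Phi_t(\omega_R)+H(\chi)+\ln z. \tag{B1}
$$

Equality holds if $\omega_{RA}=\omega_R\otimes\chi$.

During a process, let $\omega$ be the joint state of the system and the attached ancillas. Let $\chi_l$ be the initial states of these ancillas, and fix a non-zero eigenvalue $z_l$ of each. By (B1), the quantity

$$
\Phi_{t\prod_lz_l}(\omega)-\sum_l\big[H(\chi_l)+\ln z_l\big]
$$

is unchanged by attachments and unitaries, and does not decrease under removals. It starts at $\Phi_t(\rho)$ and ends at $\Phi_t(\sigma)$.

For $G=\{1\}$, the same argument applies to $-\operatorname{tr}(\omega-t\prod_lz_l)_+$, without additive terms, and yields majorization. For any $\mathcal A$, subadditivity shows that $H(\omega)-\sum_lH(\chi_l)$ does not decrease, so $H(\rho)\le H(\sigma)$.

All these inequalities pass to limits. This proves necessity and completes case 1.

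### 2. Moves on spectral measures

To a full-rank state $\omega$ with eigenvalues $\lambda_1,\dots,\lambda_D$, associate the measure

$$
\mu_\omega=\frac1D\sum_i\delta_{D\lambda_i}.
$$

It is unchanged when a maximally mixed ancilla is attached. It belongs to the set $\mathcal M$ of finitely supported probability measures on $(0,\infty)$ with rational weights and mean one. For a finitely supported signed measure $v$, put

$$
P_v(t)=\int(x-t)_+\,dv(x).
$$

A *move* is a pair $(\alpha,\alpha')$ of finitely supported positive measures on $(0,\infty)$ with rational weights, of one of the following two kinds.

- A *mixing move*: $\alpha$ and $\alpha'$ have equal mass and equal first moment, and $P_{\alpha'}\le P_\alpha$.
- A *lever move*: for a rational $w>0$,
$$
\alpha=w(\delta_x+\delta_y+\delta_{\tilde x}+\delta_{\tilde y}),\qquad
\alpha'=w(\delta_{x-J}+\delta_{y+J}+\delta_{\tilde x+J}+\delta_{\tilde y-J}).
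$$
Here $c_1>c_2>0$ are eigenvalues of one state $\chi\in\mathcal A$, and
$$
0<J\le\min\{c_2x-c_1y,\ c_1\tilde y-c_2\tilde x\}. \tag{B2}
$$

We call $\alpha'-\alpha$ the *increment* of the move. For $\mu,\nu\in\mathcal M$, write $\mu\Rightarrow\nu$ if $\nu$ is obtained by finitely many steps $\mu\mapsto\mu-\alpha+\alpha'$, each with $\alpha\le\mu$.

Positive rational multiples of moves are moves. Hence $\Rightarrow$ is compatible with rational convex combinations. By Jensen's inequality, $\mu\Rightarrow\delta_1$ for every $\mu\in\mathcal M$.

The lever move is implemented by two partial swaps whose effects on the ancilla cancel. This device is used by Henao and Uzdin [11].

**Lemma 7.** *Let $\rho,\sigma$ be full-rank states of one system. If $\mu_\rho\Rightarrow\mu_\sigma$, then $\rho\to\sigma$, with at most one non-flat ancilla attached at a time.*

*Proof.* Attach a maximally mixed ancilla $W$. Choose it so that all weights occurring in the finitely many steps are multiples of $1/D$, where $D$ is the dimension of the system together with $W$. A mixing step is then a majorization transition of this joint system.

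For a lever step, choose $wD$ disjoint quadruples $|x\rangle,|y\rangle,|\tilde x\rangle,|\tilde y\rangle$ from an eigenbasis of the joint state, with eigenvalues $x/D$, $y/D$, $\tilde x/D$ and $\tilde y/D$. Attach one copy of $\chi$, with eigenvectors $|1\rangle,|2\rangle$ for $c_1,c_2$.

A rotation in the span of two eigenvectors can transfer any amount up to the difference of their populations. By (B2), in each quadruple we can transfer $J/D$ from $|x,2\rangle$ to $|y,1\rangle$, and $J/D$ from $|\tilde y,1\rangle$ to $|\tilde x,2\rangle$. The vectors of each rotated pair are orthogonal in both tensor factors, so both marginals stay diagonal. The two transfers cancel on the ancilla, which can therefore be removed. On the remaining system they realise the move.

After the last step, the joint state has the spectrum of $\sigma\otimes\mathbb 1/\dim W$. Rotate it to this state and remove $W$. ∎

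### 3. Three properties of the moves

The first lemma creates a small amount of any desired eigenvalue.

**Lemma 8.** *Suppose that the support of $\mu\in\mathcal M$ contains points $x,y$ with $x/y>c_1/c_2$, where $c_1>c_2>0$ are eigenvalues of a state in $\mathcal A$. Then every finite subset of $(0,\infty)$ lies in the support of some $\xi$ with $\mu\Rightarrow\xi$.*

*Proof.* Call a point reachable if it lies in the support of such a $\xi$. By taking convex combinations, any finitely many reachable points lie in the support of a single $\xi$.

If $z$ is reachable, choose $\xi$ with $x,y,z$ in its support. Apply a lever move with $\tilde x=\tilde y=z$ and small $w$. This shows that $z\pm J$ is reachable whenever

$$
0<J\le\min\{c_2x-c_1y,\ (c_1-c_2)z\}.
$$

The upper limit is bounded away from zero on compact subsets of $(0,\infty)$. Hence every point is reachable. ∎

The second lemma moves surplus between scales. Let $C_c$ denote the continuous functions with compact support in $(0,\infty)$.

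**Lemma 9.** *Let $A\in C_c$ and $a\in G_0$. There is a compact $K\subset(0,\infty)$ such that, for every $\eta>0$, some finite sum $v$ of increments of lever moves satisfies*

$$
\big|P_v(t)-[A(t)-A(t/a)]\big|\le\eta\,1_K(t)\qquad\text{for all }t>0.
$$

*Proof.* The numbers $a$ for which the assertion holds for all $A$ form a group. For products, split $A(t)-A(t/(aa'))$ into two differences at $A(t/a)$. For inverses, apply the assertion to the function $-A(at)$. We may therefore take $a=c_1/c_2$, with $c_1>c_2$ as in a lever move.

Choose a compact interval $I$ containing $\operatorname{supp}A$ in its interior, and a compact interval $K$ containing $I\cup aI$ in its interior. Take a grid in $I$ that extends beyond $\operatorname{supp}A$ on both sides. Choose it so that $A$ varies by less than $\eta/4$ on each cell and no two grid points have ratio $a$.

On each cell, replace $A$ by its value at the left endpoint, rounded to a nearest multiple of $\eta$. The resulting step function is within $\eta$ of $A$. Its jumps are $\pm\eta$, with equally many of each sign. Denote the upward jump points by $\tilde s_j$ and the downward ones by $s_j$. Then $A(t)-A(t/a)$ is within $2\eta$ of

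$$
\eta\sum_j\big(1_{[\tilde s_j,a\tilde s_j)}(t)-1_{[s_j,as_j)}(t)\big), \tag{B3}
$$

and all endpoints in this sum are distinct.

For each $j$ and a large integer $N$, take the lever move with

$$
w=N,\quad J=\eta/N,\quad y=s_j,\quad x=as_j+J/c_2,\quad \tilde y=\tilde s_j,\quad \tilde x=a\tilde s_j-J/c_2.
$$

Condition (B2) holds with equality. Let $v$ be the sum of these increments.

Moving weight $N$ from $z$ to $z+J$ contributes $\eta$ to $P_v(t)$ for $t\le z$, zero for $t\ge z+J$, and an intermediate value otherwise. Thus $P_v$ equals (B3) outside neighbourhoods of size $O(1/N)$ of the endpoints. For large $N$, these neighbourhoods are disjoint and lie in $K$, and on each the discrepancy is at most $\eta$. The total error is at most $3\eta\,1_K$, which suffices since $\eta$ is arbitrary. ∎

These moves may require more weight than the state possesses. The third lemma removes this obstacle by reusing a small reserve many times, in the spirit of Lieb and Yngvason's proof of their cancellation law [1].

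**Lemma 10.** *Let $\mu,\nu\in\mathcal M$, and suppose that $\nu-\mu=\sum_j(\alpha_j'-\alpha_j)$ is a finite sum of increments of moves. If the support of $\xi\in\mathcal M$ contains the supports of all $\alpha_j$, then for every rational $\varepsilon\in(0,1)$,*

$$
(1-\varepsilon)\mu+\varepsilon\xi\ \Rightarrow\ (1-\varepsilon)\nu+\varepsilon\xi.
$$

*Proof.* Choose $N$ with $N^{-1}\sum_j\alpha_j\le\varepsilon\xi$. Multiply each move by $(1-\varepsilon)/N$ and run through the list $N$ times. Before each run, the measure is $\varepsilon\xi$ plus a non-negative combination of $\mu$ and $\nu$. During a run, at most $\varepsilon\xi$ is taken away. Every step is therefore admissible. ∎

### 4. Sufficiency for strict inequalities

Assume the strict inequalities of case 2 or 3, and $\operatorname{rank}\rho\le\operatorname{rank}\sigma$.

In case 2, $G$ is discrete, so $b\in G_0$. In case 3, $G_0$ is dense, and we choose $b\in G_0$ with $0<\ln b<H(\sigma)-H(\rho)$. Using (A3) in the latter case, we have in both cases

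$$
\Phi_t(\rho)<\Phi_t(\sigma)\quad\text{for all }t>0. \tag{B4}
$$

By continuity and periodicity in $t$, this condition survives small changes of the two states.

Rotate $\rho$ into the support of $\sigma$ and work on that subspace. Mix $\rho$ slightly with the maximally mixed state, which majorization allows. Both states now have full rank. By (B4), $\rho$ is not maximally mixed, since that state maximises $\Phi_t$.

Next attach a non-flat $\chi\in\mathcal A$, regarded as a state on its support, with eigenvalues $c_1>c_2$. It will be removed at the very end. By (A4), the pair $\rho\otimes\chi$, $\sigma\otimes\chi$ satisfies (B4). Moreover, $\rho\otimes\chi$ has two eigenvalues whose ratio exceeds $c_1/c_2$.

Rename this pair $\rho,\sigma$ and call its dimension $d$. Lemma 8 now applies to $\mu=\mu_\rho$. By Lemma 7, it remains to show that $\mu\Rightarrow\mu_\sigma$.

For a small rational $\varepsilon>0$, put $\theta=(1-\varepsilon)^2$ and write

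$$
\sigma=\theta\sigma'+(1-\theta)\mathbb 1/d.
$$

Choose $\varepsilon$ so that $\sigma'$ is a full-rank state and (B4) holds with $\sigma'$ in place of $\sigma$. Let $\nu=\mu_{\sigma'}$ and $\Delta=P_\mu-P_\nu\in C_c$. Since $P_\mu(t)=\operatorname{tr}(\rho-t/d)_+$, equation (A2) gives

$$
\bar\Delta(t):=\sum_{k\in\mathbb Z}\Delta(tb^k)\ge0.
$$

Take a non-negative $\varphi\in C_c$ with $\sum_k\varphi(tb^k)=1$, for instance $\varphi(t)=(1-|\log_bt|)_+$. The function $R=\varphi\bar\Delta-\Delta$ sums to zero along every progression $tb^{\mathbb Z}$. Consequently $A(t)=\sum_{k\ge0}R(tb^{-k})$ belongs to $C_c$, and

$$
A(t)-A(t/b)=R(t)\ge-\Delta(t).
$$

Lemma 9 provides a compact set $K$ and, for each $\eta>0$, a sum $v$ of increments with

$$
\Delta+P_v\ge-\eta\,1_K. \tag{B5}
$$

By Lemma 8, choose $\xi_1$ with $\mu\Rightarrow\xi_1$ whose support has points both below and above $K$. The function $P_{\xi_1}-P_{\delta_1}$ equals $\int(t-x)_+d\xi_1$ for $t\le1$ and $\int(x-t)_+d\xi_1$ for $t\ge1$. It is thus non-negative, and positive on $K$. Take $\eta$ to be $\varepsilon$ times its minimum on $K$, and fix $v$ as in (B5).

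Set

$$
\hat\mu=(1-\varepsilon)\mu+\varepsilon\xi_1,\qquad
\hat\nu=(1-\varepsilon)\nu+\varepsilon\delta_1,\qquad
u=\hat\nu-\hat\mu-(1-\varepsilon)v.
$$

The signed measure $u$ has rational weights, zero mass and zero first moment. Furthermore,

$$
P_u=-(1-\varepsilon)(\Delta+P_v)-\varepsilon(P_{\xi_1}-P_{\delta_1})\le0.
$$

Its negative and positive parts therefore form a mixing move. Hence $\hat\nu-\hat\mu$ is a finite sum of increments.

Use Lemma 8 again to find $\xi_2$ with $\mu\Rightarrow\xi_2$ whose support is large enough for Lemma 10. Since also $\mu\Rightarrow\hat\mu$, we obtain

$$
\mu\ \Rightarrow\ (1-\varepsilon)\hat\mu+\varepsilon\xi_2
\ \Rightarrow\ (1-\varepsilon)\hat\nu+\varepsilon\xi_2
\ \Rightarrow\ \theta\nu+(1-\theta)\delta_1
\ \Rightarrow\ \mu_\sigma.
$$

The third arrow uses $\xi_2\Rightarrow\delta_1$. The fourth is a mixing move, by convexity of $x\mapsto(x-t)_+$.

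At any time, the only non-flat ancillas attached are the initial copy of $\chi$ and the one used in the current lever step. This proves the last assertion of Proposition 1.

### 5. Sufficiency for non-strict inequalities

Let $\rho,\sigma$ be $d$-dimensional states satisfying the inequalities of case 2 or 3. For $0<\varepsilon<1$, the state $\sigma_\varepsilon=(1-\varepsilon)\sigma+\varepsilon\mathbb 1/d$ has full rank.

In case 3, either $\sigma=\mathbb 1/d$ and majorization applies, or $H(\sigma_\varepsilon)>H(\rho)$ and $\rho\to\sigma_\varepsilon$ for all $\varepsilon$.

In case 2, concavity gives

$$
\Phi_t(\sigma_\varepsilon)\ge(1-\varepsilon)\Phi_t(\sigma)+\varepsilon\Phi_t(\mathbb 1/d)\ge\Phi_t(\rho).
$$

Thus $\rho\to\sigma_\varepsilon$ for all $\varepsilon$, unless $\Phi_t(\rho)=\Phi_t(\sigma)=\Phi_t(\mathbb 1/d)$ for some $t$.

In that event, equality in Jensen's inequality forces $f_t$ to be affine on the convex hull of each spectrum. Each hull either equals $\{1/d\}$ or contains $1/d$ in its interior. Both spectra therefore lie in one interval $[s,bs]$ with $s>0$. For every value of the parameter, the sum in (A2) then has at most one non-zero term. The assumed inequalities reduce to $\rho\prec_{\rm M}\sigma$, so $\rho\to\sigma$.

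The reduction to finitely many values of $t$ is part of Lemma 6. This completes the proof of Proposition 1. ∎

## Appendix C: Entropies and equilibrium states

### 1. Proof of Proposition 2

We have $\Phi_t(\pi_m)=L(tm)$ and $\Phi_t(\rho\otimes\pi_n)=\Phi_{tn}(\rho)$. Put $r=m/n$.

By Proposition 1, $\pi_m\prec\rho\otimes\pi_n$ holds if and only if $L(tr)\le\Phi_t(\rho)$ for all $t$. At $t=1/r$, this reads $\Phi_{1/r}(\rho)\ge0$. That single condition implies all the others, because Lemma 5 gives

$$
\Phi_t(\rho)\ge L(tr)+\Phi_{1/r}(\rho).
$$

Since $t\mapsto\Phi_t(\rho)$ is an increasing bijection onto $\mathbb R$, the first formula in (3) follows.

By the finite test in Proposition 1, $\rho\otimes\pi_n\prec\pi_m$ holds if and only if $\Phi_{p_j}(\rho)\le L(p_jr)$ for all $j$. This gives the second formula. The bounds $\tilde S_-\le H\le\tilde S_+$ follow from the monotonicity of $H$ shown in Appendix B.1.

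Now let $r=\kappa/t_0$. Both parts of Lemma 5 together give

$$
L(tr)\ge L(t/p_i)+L(\kappa p_i/t_0)\ge L(t/p_i)-L(t_0/p_i).
$$

Averaging with weights $p_i$ yields $L(tr)\ge\Phi_t(\rho)$ for all $t$. Hence $\tilde S_+\le\tilde S_-+\ln\kappa$.

For sharpness, take a state with eigenvalues $z$ and $z/b$, of multiplicities $m_0$ and $m_1$. The smaller eigenvalue carries total probability $q=m_1/(bm_0+m_1)$, and $\Phi_t=L(t/z)+q\ln b$. Equation (3) gives

$$
\tilde S_-=-\ln z-\ln(1-q+q/b),\qquad \tilde S_+=-\ln z+\ln(1-q+qb).
$$

Since $q$ can be arbitrarily close to $\frac12$, equation (A1) proves (4).

Finally, let $p_{\max}$ and $p_{\min}$ be the extreme non-zero eigenvalues of $\rho$, and suppose that $b\ge p_{\max}/p_{\min}$. We have $t_0\in[p_{\min},p_{\max}]$, and its defining equation becomes

$$
\sum_i(t_0-p_i)_+=b\sum_i(p_i-t_0)_+.
$$

Thus $t_0\to p_{\max}$ as $b\to\infty$, so $\tilde S_-\to H_{\min}=-\ln p_{\max}$. In the same range of $b$, we have $\Phi_{p_{\max}}(\rho)=L(p_{\max}\operatorname{rank}\rho)$. This gives $\tilde S_+\ge H_{\max}=\ln\operatorname{rank}\rho$. The reverse inequality follows from majorization. ∎

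### 2. Proof of Proposition 3

Let $G=b^{\mathbb Z}$. By the preceding proof and continuity, $\tilde S_-(\rho)=\tilde S_+(\rho)$ is equivalent to

$$
\Phi_t(\rho)=L(te^{H(\rho)})\quad\text{for all }t>0. \tag{C1}
$$

The left side is a sum of concave piecewise linear functions of $t$, so it has a kink at every $p_i$. The right side has kinks only at the points $e^{-H(\rho)}b^k$. Hence (C1) implies $\rho\in\Gamma_b$.

Conversely, if $\rho\in\Gamma_b$, then $L(t/p_i)=L(te^{H(\rho)})-\ln p_i-H(\rho)$. Averaging gives (C1). Thus $\Gamma(\mathcal A)=\Gamma_b$. Equation (C1) also shows that $\Gamma_b$ is ordered by $H$, and closure under tensor products is immediate from (5).

For $G=\{1\}$, the set $\Gamma(\mathcal A)$ consists of the flat states. For $G=(0,\infty)$, it consists of all states. Both classes are self-consistent, closed under tensor products and ordered by $H$. The remaining self-consistent classes are precisely those $\Gamma_b$ whose eigenvalue ratios generate $b^{\mathbb Z}$. They are distinct because their groups are. It remains to determine these values of $b$.

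Suppose that $\Gamma_b$ contains a non-flat state, with eigenvalues $e^{-H}b^k$ of multiplicity $m_k$. The identity $H=-\sum_ip_i\ln p_i$ becomes

$$
\sum_kk\,m_k\,b^k=0. \tag{C2}
$$

This is a non-zero Laurent polynomial in $b$ with integer coefficients and one sign change. By Descartes' rule, $b$ is its only positive root. Therefore $b$ is algebraic and has no other positive conjugate.

Conversely, let $b$ have this property. Let $M(x)=\sum_{j=0}^hM_jx^j$ be its integer minimal polynomial, with $M_h>0$. Then $M_0<0$. We use the classical device of multiplying by a high power of $1+x$; see [17].

For $0\le k\le N$, the coefficient $a_k$ of $x^k$ in $(1+x)^{N-h}M(x)$ is $\binom Nk Q_N(k/N)$, where

$$
Q_N(s)=\sum_jM_j\,\frac{(Ns)_j\,(N-Ns)_{h-j}}{(N)_h}
$$

and $(y)_j$ is the falling factorial. As $N\to\infty$, these polynomials converge coefficientwise to $\sum_jM_js^j(1-s)^{h-j}$. The limit is negative at $0$ and positive at $1$. It has exactly one zero in between, and that zero is simple. The same therefore holds for $Q_N$ when $N$ is large. Hence there is an $l$ with $a_k<0$ for $0\le k\le l$ and $a_k\ge0$ for $k>l$.

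Multiply $\sum_ka_kx^k$ by $(|a_l|+a_{l+1}x)\,x^{-l-1}$. The result is an integer Laurent polynomial $\sum_ke_kx^k$ that vanishes at $b$ and satisfies

$$
e_0=0,\qquad e_{-1}<0,\qquad ke_k\ge0\ \text{ for all }k.
$$

Put $m_0=1$ and $m_k=Ce_k/k$ for $k\ne0$, where the integer $C>0$ clears all denominators. Then (C2) holds.

The normalised state with eigenvalues $b^k/Z$ of multiplicity $m_k$ therefore has entropy $\ln Z$, so it lies in $\Gamma_b$. Since $m_0$ and $m_{-1}$ are positive, $b$ is one of its eigenvalue ratios. ∎

## Appendix D: Systems in contact with a heat bath

*Proof of Proposition 4.* For a block diagonal state $\omega$ with Gibbs state $\gamma$, put

$$
\mu_\omega=\sum_ig_i\,\delta_{p_i/g_i}.
$$

This probability measure has mean one and is unchanged by attaching a Gibbs ancilla. Thermo-majorization $\omega\prec_{\rm T}\omega'$ is equivalent to $P_{\mu_{\omega'}}\le P_{\mu_\omega}$. It is also equivalent to the existence of a Gibbs-preserving stochastic map between the two eigenvalue vectors [13,16].

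We have $\Phi^{\rm T}_t(\omega)=\int f_t\,d\mu_\omega$, so $\Phi^{\rm T}_t$ does not decrease under $\prec_{\rm T}$. For full-rank states, (A2) becomes

$$
\Phi^{\rm T}_t(\sigma)-\Phi^{\rm T}_t(\rho)=\ln b\,\sum_k(P_{\mu_\rho}-P_{\mu_\sigma})(tb^k).
$$

In (A3), $H$ is replaced by minus the relative entropy $D(\,\cdot\,\|\gamma)$, which equals $-F/k_{\rm B}T$ up to a constant.

*Necessity.* In terms of the energy blocks $\omega_E$, we have $\Phi^{\rm T}_t(\omega)=\sum_Eg_E\operatorname{tr}f_t(\omega_E/g_E)$. This function is concave and invariant under energy-conserving unitaries. Dephasing an ancilla in a common eigenbasis of its state and its Hamiltonian is a mixture of such unitaries, and the resulting conditional states are block diagonal.

Hence (B1) holds with $z$ a non-zero value of $p_j/g_j$ for the ancilla, and with $-D(\chi\|\gamma_A)$ in place of $H(\chi)$. This treats $G=b^{\mathbb Z}$. For $G=\{1\}$, use $-\operatorname{tr}(\omega-t\prod_lz_l\,\gamma)_+$ in the same way. For $G=(0,\infty)$, use the monotonicity and superadditivity of $F$.

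*Sufficiency.* We allow real weights in $\mathcal M$ and in the moves. Lemmas 8–10 are unaffected, so we only need the analogue of Lemma 7.

Before each step, attach a Gibbs ancilla and keep it until the end. Its Gibbs weights can be chosen freely, and states of the joint system with equal measures are interconvertible. We can therefore realise the current measure, or the next one, on the new ancilla while everything else is in its Gibbs state. The atoms can be split into levels of any prescribed weights. A mixing step is then a transition allowed by $\prec_{\rm T}$.

For a lever step, arrange four levels, each of Gibbs weight $w$, with values $x,y,\tilde x,\tilde y$. Let the levels $1,2$ of $\chi$ have Gibbs weights $g_1,g_2$ and populations $\ell_1g_1,\ell_2g_2$, where $\ell_1>\ell_2>0$. Define

$$
c_i=\ell_i\,\frac{g_1g_2}{g_1+g_2}\in(0,1),\qquad\text{so that}\quad c_1/c_2=\ell_1/\ell_2.
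$$

Partially thermalising the pair of levels $|x,2\rangle,|y,1\rangle$ transfers any probability up to $w(c_2x-c_1y)$. For the pair $|\tilde y,1\rangle,|\tilde x,2\rangle$, the limit is $w(c_1\tilde y-c_2\tilde x)$. Both maps are Gibbs-preserving. Transferring $wJ$ in each pair realises the lever move under condition (B2) and restores $\chi$.

After the last step, convert the joint state to the product of $\sigma$ and the Gibbs states of the ancillas, which has the same measure. Then remove the ancillas.

The arguments of Appendices B.4 and B.5 now apply with $\gamma$ in place of $\mathbb 1/d$ and the values $p_i/g_i$ in place of $dp_i$. The initial restriction to the support of $\sigma$ is not needed, because only the full-rank targets $(1-\varepsilon)\sigma+\varepsilon\gamma$ are used. ∎
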